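# Strongly Refutably PAC Learning with a Nearly Optimal Number of Examples for Every Concept Class

Claude

*Autonomous unpublished manuscript*

We study, class by class, the number of examples needed for strongly refutably PAC learning. Matsumoto and Shinohara proved the bound $O((1/\varepsilon^2+1/\varepsilon'^2)\log(|\mathcal F|/\delta))$. We improve it to
$$O\left(\frac d\varepsilon+r(\kappa)+\frac{\log(2/\delta)}{\kappa^2}\right),\qquad \kappa=\min\{\varepsilon,\varepsilon'\}.$$
Here $d$ is the VC dimension, and $r(\kappa)$ is the sample size at which the least training error has bias at most $\kappa/2$. For every non-degenerate class, the bound is optimal up to an absolute constant when $\varepsilon\le\varepsilon'$. We also prove that refutation alone needs $r(C\varepsilon')/(d/\varepsilon')^{o(1)}$ examples, where $C$ is an absolute constant. Thus, apart from the term $d/\varepsilon$, refuting a class is almost as hard as learning it, at every accuracy.

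## 1 Introduction

In the model of Matsumoto and Shinohara [MS94], the target is an arbitrary concept, and the algorithm receives a threshold $\eta$. If some member of $\mathcal F$ has error at most $\eta$, the algorithm must find a member with error below $\eta+\varepsilon$. If all members have error at least $\eta+\varepsilon'$, it must refute $\mathcal F$. The sample size has to suffice for all $\eta$.

Uniform convergence [Tal94] improves Theorem 2 of [MS94] to $O((d+\log(1/\delta))/\kappa^2)$. This is the best general bound known to us. However, the labels in this model are deterministic, and Ben-David and Urner [BU14] showed that the VC dimension then fails to determine the sample complexity. Ben-David, Hanneke, Mansouri and Shaeiri [BHMS26] recently obtained nearly tight worst-case bounds in terms of $d$ and the diameter of the class. Their learners, like the optimal agnostic learner of [MQZ26], may output hypotheses outside $\mathcal F$, and they do not refute.

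Refutation alone is now called tolerant distribution-free testing from samples. Lower bounds for testing are known for many particular classes [BFH21, CFH+26]. Kothari and Livni [KL18] relate learning to the refutation of random labels, with a polynomial loss. Under distributional assumptions, estimating the least error can be polynomially cheaper than learning [KV18].

In this paper we compare both tasks with one quantity, the bias of the least training error. Section 2 proves the upper bound. It is never worse than the VC bound, up to a constant, and for almost all classes of suitable size it replaces $d/\kappa^2$ by $d/\kappa+(\log d)/\kappa^2$. Section 3 shows that the dependence on $\varepsilon$ is optimal for each class. Section 4, the main part, shows that the dependence on $\varepsilon'$ is nearly optimal for each class. Borrowed techniques are credited where they are used. Standard concentration and entropy inequalities can be found in [BLM13].

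## 2 Strongly Refutably PAC Learnability

We fix the length bound of [MS94], and write $X$ for the resulting finite domain and $\mathcal F\subseteq2^X$ for the class. We assume $|\mathcal F|\ge2$, so that $d\ge1$. Concepts are identified with 0/1 vectors. Let $\mathcal F_U$ be the set of traces of $\mathcal F$ on $U$, and let $\Pi(m)=\max_{|U|\le m}|\mathcal F_U|$. The letter $C$ and all implied constants denote absolute constants.

For a target $f\subseteq X$ and a distribution $P$, put $er(h)=P(h\triangle f)$ and $opt=\min_{h\in\mathcal F}er(h)$. Their empirical versions on $m$ examples are $\widehat{er}_m$ and $\widehat{opt}_m$.

**Definition 1.** [MS94] An algorithm with inputs $\varepsilon,\varepsilon',\delta,\eta$ is a *strongly refutably PAC learning algorithm* if, for all $f$ and $P$, the following hold with probability at least $1-\delta$.

(i) If $opt\ge\eta+\varepsilon'$, it refutes $\mathcal F$.

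(ii) If $opt\le\eta$, it outputs $h\in\mathcal F$ with $er(h)<\eta+\varepsilon$.

Let $s(\varepsilon,\varepsilon',\delta)$ be the least number of examples with which a possibly randomized algorithm achieves this for all $\eta\in[0,1)$.

**Definition 2.** The *optimism* is $b_{f,P}(m)=opt-\mathbb E\,\widehat{opt}_m$. We put
$$b(m)=\sup_{f,P}b_{f,P}(m),\qquad r(\varepsilon)=\min\{m\ge1:b(m)\le\varepsilon/2\}.$$

By Jensen's inequality, $b_{f,P}$ is nonnegative and nonincreasing. The bound $b(m)=O(\sqrt{d/m})$ of [Tal94] gives $r(\varepsilon)=O(d/\varepsilon^2)$.

We encode an example $\langle x,y\rangle$ by the signed unit vector $v=(2y-1)\mathbf e_x$, and a pair $(f,P)$ by $\theta=\mathbb Ev$. Every vector with $\|\theta\|_1=1$ arises in this way, and $er(h)=\|\theta^+\|_1-\langle\theta,h\rangle$. Put $\Phi_{\mathcal G}(\theta)=\max_{h\in\mathcal G}\langle\theta,h\rangle$ and $\Phi=\Phi_{\mathcal F}$. If $\hat\theta$ is the mean of $m$ examples, then $b_{f,P}(m)=\mathbb E\Phi(\hat\theta)-\Phi(\theta)$.

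For any $\theta\in\mathbb R^X$, let $\mathrm{Po}(\theta)$ have independent coordinates $\operatorname{sgn}(\theta_x)\,\mathrm{Poisson}(|\theta_x|)$. It is the sum of a Poisson number of examples. By conditioning on this number and using Chebyshev's inequality,
$$\mathbb E\Phi(\mathrm{Po}(\theta))-\Phi(\theta)\le\|\theta\|_1b(k)+2\qquad\text{if }\|\theta\|_1\ge2k.\tag{1}$$

**Lemma 1.** Let $\mathcal G\subseteq\{0,1\}^U$ be nonempty, with VC dimension at most $d$.

(a) [HLW94] $\sum_{x\in U}(|\mathcal G|-|\mathcal G_{U\setminus x}|)\le d|\mathcal G|$.

(b) [BS07, Theorem 3.1] If $Y$ has independent standard logistic coordinates, then $\mathbb E\Phi_{\mathcal G}(Y)\ge\ln|\mathcal G|$.

The next lemma is a Lindeberg argument for the soft maximum, in the manner of [Cha05].

**Lemma 2.** Let $\varphi(u)=e^u-1-u$ and $B>0$, and let the $v_i$ be signed unit vectors. Let $Y_i,Y_i'$ be independent centered variables with $\mathbb E\varphi(|Y_i|/B)\le\mathbb E\varphi(-|Y'_i|/B)$. Then
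$$\mathbb E\Phi_{\mathcal G}\Big(\theta+\sum Y_iv_i\Big)\le\mathbb E\Phi_{\mathcal G}\Big(\theta+\sum Y'_iv_i\Big)+B\ln|\mathcal G|.$$

**Proof.** The function $B\ln\sum_{h\in\mathcal G}e^{\langle\theta,h\rangle/B}$ lies between $\Phi_{\mathcal G}$ and $\Phi_{\mathcal G}+B\ln|\mathcal G|$. Its restriction $g$ to a coordinate line satisfies $|g'''|\le g''/B$. Hence
$$g''(0)B^2\varphi(-|t|/B)\le g(t)-g(0)-tg'(0)\le g''(0)B^2\varphi(|t|/B).$$
Now replace $Y_i$ by $Y_i'$, one index at a time. □

The optimism controls the growth function.

**Lemma 3.** For $m\ge k$, we have $\ln\Pi(m)\le120(d+kb(k))+2d\ln(m/k)$.

**Proof.** Deleting a point at most halves the number of traces. So Lemma 1(a) gives
$$\sum_{x\in U}\ln(|\mathcal G_U|/|\mathcal G_{U\setminus x}|)\le2d\tag{2}$$
for all nonempty $\mathcal G\subseteq\mathcal F$. Thus $\ln\Pi(j)\le\ln\Pi(j-1)+2d/j$, and it suffices to treat $m=k$.

Take a set attaining $\Pi(k)$, and write it as $U\cup\{x_0\}$ with $x_0\notin U$. Fixing the more frequent value at $x_0$ gives a subclass $\mathcal G$ with $D:=\ln|\mathcal G_U|\ge\ln\Pi(k)-\ln2$.

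Let $\Lambda$ have independent standard Laplace coordinates on $U$, and let $\rho=1/400$. Put $\theta=\rho\Lambda\pm2k\mathbf e_{x_0}$, with the sign that favors $\mathcal G$. Then $\Phi(\theta)\le\Phi_{\mathcal G}(\theta)+(\rho\|\Lambda\|_1-2k)^+$. The last term has mean at most 1, since $\rho\|\Lambda\|_1$ has mean and variance at most $k$. The coordinate $x_0$ enters $\Phi_{\mathcal G}$ linearly. Hence (1) gives, for $V=\mathrm{Po}(\rho\Lambda)$,
$$\mathbb E\Phi_{\mathcal G}(V)-\mathbb E\Phi_{\mathcal G}(\rho\Lambda)\le3kb(k)+3.$$

The $V_x$ are independent and symmetric, with $\Pr(|V_x|\ge j)=401^{-j}$ and $\mathbb E|V_x|=\rho$. Apply Lemma 2 to $\mathcal G_U$ with $Y=2\rho\Lambda$, $Y'=V$ and $B=8\rho$. Its condition holds because $\mathbb E\varphi(|\Lambda_x|/4)=1/12\le1/8-1/401$. We get
$$\mathbb E\Phi_{\mathcal G}(\rho\Lambda)\le\tfrac12\mathbb E\Phi_{\mathcal G}(V)+D/100.$$

Given $V_x\ne0$, we have $\Pr(12|V_x|>t)\ge e^{-t/2}\ge2/(1+e^t)$, which is the two-sided logistic tail. The contraction principle and Lemma 1(b) therefore give $12\,\mathbb E\Phi_{\mathcal G}(V)\ge g(1/401)$. Here $g(p)=\mathbb E\ln|\mathcal G_{U_p}|$, where $U_p$ keeps each point of $U$ independently with probability $p$. Differentiating and using (2) gives $pg'(p)\le2d$. Hence $g(1/401)\ge D-12d$.

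Altogether $D/24-d/2-D/100\le3kb(k)+3$, and the claim follows. □

We now bound an offset process of the kind studied in [LRS15]. Let
$$W_m=opt+\max_{h\in\mathcal F}\,[er(h)-2\,\widehat{er}_m(h)].$$

**Lemma 4.** There is an absolute integer $K_0$ such that, for $m\ge K_0k$ and all $f,P$,
$$2b_{f,P}(m)\le\mathbb EW_m\le(b(k)+d/k)/4.$$

**Proof.** Put $Q=\mathbb EW_m=\mathbb E\Phi(2\hat\theta-\theta)-\Phi(\theta)$. The first inequality follows from convexity.

Write $\Gamma(w;Y)=\mathbb E_Y\Phi(w+Y)-\Phi(w)$. Take $2m$ examples, and put $w=\sum v_i$ and $Z=\sum\sigma_iv_i$, with independent uniform signs $\sigma_i$. Jensen's inequality, random exchanges of $v_i$ with $v_{m+i}$, and convexity give
$$2m\,\mathbb E\Phi(2\hat\theta-\theta)\le\mathbb E\Phi\Big(w+3\sum_{i\le m}\sigma_i(v_i-v_{m+i})\Big)\le\mathbb E\Phi(w+6Z).$$
Thus $Q\le\mathbb E\Gamma(w;6Z)/(2m)+b_{f,P}(2m)$. Since $b_{f,P}(2m)\le Q/2$, we obtain $Q\le\mathbb E\Gamma(w;6Z)/m$.

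Fix the examples. The labels are deterministic, so $\|w\|_1=2m$. Let $\rho=k/m\le1/900$ and $t=\sqrt\rho/5\ge6\rho$. Convexity and homogeneity give $\Gamma(w;6Z)\le(6/t)\Gamma(\rho w;tZ)$.

Apply Lemma 2 to the traces on the sample, with $B=1$, $Y_i=t\sigma_i$ and $Y_i'=\mathrm{Poisson}(\rho)-\rho$. This is allowed because $\varphi(t)\le\rho/25\le(1-e^{-\rho})\varphi(-1/2)$. By (1),
$$\Gamma(\rho w;tZ)\le2kb(k)+2+\ln\Pi(2m).$$
Lemma 3 now gives $Q\le60\sqrt{k/m}\,(61+\ln(2m/k))\,(b(k)+d/k)$, which suffices. □

**Theorem 1.** For every class $\mathcal F$,
$$s(\varepsilon,\varepsilon',\delta)=O\left(\frac d\varepsilon+r(\kappa)+\frac{\ln(2/\delta)}{\kappa^2}\right).$$

**Proof.** We use the following algorithm. Unlike that of [MS94], it selects a minimizer of the training error.

**Learning Algorithm $\mathcal A$**
**input:** $\varepsilon,\varepsilon',\delta,\eta$;
**begin**
  let $k=\max\{r(\varepsilon),\lceil d/\varepsilon\rceil\}$;
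  draw $m=\max\{K_0k,\ r(\varepsilon'),\ \lceil128\kappa^{-2}\ln(2/\delta)\rceil\}$ examples;
  **if** $\widehat{opt}_m\le\eta+\varepsilon'/4$ **then** output any $\hat h\in\mathcal F$ minimizing $\widehat{er}_m$
  **else** refute $\mathcal F$;
**end**

If $opt\ge\eta+\varepsilon'$, then $\mathbb E\,\widehat{opt}_m\ge\eta+\varepsilon'/2$. McDiarmid's inequality gives (i).

Suppose $opt\le\eta$. By Lemma 4, $\mathbb EW_m\le3\varepsilon/8$. By McDiarmid's inequality, with probability at least $1-\delta$ we have both $W_m\le\varepsilon/2$ and $\widehat{opt}_m\le opt+\kappa/8$. Then $\mathcal A$ does not refute, and
$$er(\hat h)\le W_m+2\,\widehat{opt}_m-opt\le opt+3\varepsilon/4.\qquad\square$$

The next corollary evaluates the bound for typical classes.

**Corollary 1.** Let $|X|=N$, and let $\mathcal F$ consist of $M$ independent uniform subsets of $X$, where $1\le D=\ln M\le N/100$. With probability tending to 1 as $N\to\infty$, for all parameters,
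$$s(\varepsilon,\varepsilon',\delta)=O\big(\sqrt{DN}/\kappa+\ln(N/\delta)/\kappa^2\big).$$

**Proof.** Let $\nu$ be uniform on $\{0,1\}^X$. For large $N$, this cube has at most $e^{N^2}$ halfspaces. By Chernoff's bound, with probability $1-o(1)$, each halfspace $H$ contains at most $2M\nu(H)+2N^2$ members of $\mathcal F$, and at least one if $M\nu(H)>2N^2$.

Fix $f,P$ and put $u=\sqrt{DN}$. To bound $r(\kappa)$ we may assume $opt>\kappa/2$. We claim that, for every integer $j\ge1$, the halfspace $H=\{h\subseteq X:er(h)\le(1+j/N)opt\}$ contains at most $N^5e^{10ju/N}$ members of $\mathcal F$.

This is clear if $j>u$ or $M\nu(H)\le N+1$. Otherwise the largest layer $H_i=\{h\in H:|h\triangle f|=i\}$ has measure above $1/M$, so $i\ge N/2-u$ by Hoeffding's inequality. For $h\in H_i$, at least a $1/N$ fraction of the $j$-subsets of $h\triangle f$ have probability at least $(j/N)er(h)$. To see this, consider the intervals of a random cyclic order. Correcting $h$ on such a subset gives a point of $H'=\{h:er(h)<opt\}$. Double counting yields
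$$|H_i|\le N|H'|\binom{N-i+j}j\Big/\binom ij\le N|H'|e^{10ju/N}.$$
Since $H'$ misses $\mathcal F$, we have $M\nu(H')\le2N^2$. The claim follows.

Let $\Lambda=40u+24(\ln N)/\kappa$, $\lambda=\Lambda/opt$ and $m\ge2\Lambda/\kappa\ge\lambda$. The claim gives $\sum_{h\in\mathcal F}e^{-\lambda(er(h)-opt)/2}\le N^6$. Also $\mathbb Ee^{-\lambda\widehat{er}_m(h)}\le\exp(-(\lambda-\lambda^2/(2m))er(h))$. Therefore
$$b_{f,P}(m)\le\frac1\lambda\ln\sum_h\mathbb Ee^{\lambda(opt-\widehat{er}_m(h))}\le\frac\Lambda{2m}+\frac{6\ln N}\Lambda\le\frac\kappa2.$$
Now apply Theorem 1, using $d=O(D)$. □

When $D=\Theta(N)$, these classes have $d=\Theta(N)$, and the VC bound has order at least $N/\kappa^2$.

## 3 Examples Required for Learning

From now on, $\varepsilon,\varepsilon',\delta\le1/100$. Let $X_{\mathcal F}$ be the set of points on which the members of $\mathcal F$ do not all agree.

**Definition 3.** The class $\mathcal F$ is *non-degenerate* if $opt\ge1/10$ for some target and some distribution on $X_{\mathcal F}$.

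This holds if some pair of points of $X_{\mathcal F}$ is not shattered. By a volume bound, it also holds if $\log_2|\mathcal F|\le|X_{\mathcal F}|/2$. The condition enters only through the following lemma.

**Lemma 5.** If $\mathcal F$ is non-degenerate, then $s(\varepsilon,\varepsilon',\delta)=\Omega(d/\varepsilon+\kappa^{-2}\ln(1/\delta))$.

**Proof.** The case $\eta=0$ includes PAC learning, which needs $(d-1)/(32\varepsilon)$ examples [EHKV89]. It remains to prove the second term, which also covers $d=1$.

Fix a target as in Definition 3. Choose a minimal $V\subseteq X_{\mathcal F}$ with $v:=\max_{P\text{ on }V}opt\ge1/10$, and take $x\in V$. By the minimax theorem, some mixture of concepts errs with probability below $1/10$ at each point of $V\setminus x$. Averaging it with a concept that is correct at $x$ shows $v\le0.55$.

Take an optimal $P$ and an optimal mixture on $V$. Each concept in the mixture has error $v$, and the mixture errs with probability $v$ at each point of the support of $P$. So two of its concepts satisfy $q:=P(h_1\triangle h_2)\ge2v(1-v)\ge0.18$. Put
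$$P_\pm=\big(1\pm(2\kappa/q)(\mathrm I_{h_1\triangle f}-\mathrm I_{h_2\triangle f})\big)P,\qquad\eta=v-\kappa.$$
Both $P_\pm$ have $opt\le\eta$, and no concept has error below $v$ under both. Thus the algorithm distinguishes $P_+$ from $P_-$ if $\kappa=\varepsilon$, and $P_+$ from $P$ if $\kappa=\varepsilon'$. The relative entropies are $O(\kappa^2)$, so this needs $\Omega(\kappa^{-2}\ln(1/\delta))$ examples. □

**Theorem 2.** For every class, $r(\varepsilon)=O(s+d/\varepsilon+\varepsilon^{-2})$, where $s=s(\varepsilon,\varepsilon',\delta)$.

**Proof.** Let $M=\lceil C(s+d/\varepsilon+\varepsilon^{-2})\rceil$ with $C$ large. By Lemma 4, it suffices to show $b_{f,P}(M)\le2\varepsilon$ for all $f,P$.

Draw examples $v_1,\dots,v_M$, and give them independent standard exponential weights $E_i$, as in the Bayesian bootstrap [Rub81]. Put $\Theta=\sum E_iv_i$ and $T=\sum E_i$. The algorithm runs on $\Theta/T$. Its examples are selected by a sequence of independent indices with probabilities $E_i/T$.

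Let $c=e^{-8}$. Let $\mathcal I$ reveal the coins of the algorithm and the first $\mathrm{Poisson}(cT)$ indices, with their examples. With probability at least $0.99$, at least $s$ indices are revealed. The counts $N_i$ of the indices are independent, with $\Pr(N_i\ge j)\le e^{-8j}$.

Given $\mathcal I$, the pairs $(E_i,v_i)$ are independent, and $E_i$ has mean $(N_i+1)/(1+c)$. An unrevealed $v_i$ keeps its original law and is independent of $E_i$. Hence
$$\bar\Theta:=\mathbb E[\Theta\mid\mathcal I]=\bar T\theta+\sum a_i(v_i-\theta),$$
where $\bar T=\sum(N_i+1)/(1+c)$ and $a_i=\mathrm I_{N_i\ge1}(N_i+1)/(1+c)$. Define
$$g(t,a)=\mathbb E\max_h\Big[\sum a_i\langle v_i-\theta,h\rangle-t\,(er(h)-opt)\Big].$$
This function is homogeneous. It is nonincreasing and 1-Lipschitz in $t$, and by Jensen's inequality it is nondecreasing in each $a_i\ge0$. Jensen's inequality also gives
$$g_0:=\mathbb Eg(T,E)=\mathbb E\Phi(\Theta)-M\Phi(\theta)\ge Mb_{f,P}(M).$$
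Now $4\bar T\ge2M$, and $4a_i\le8N_i$ is stochastically dominated by $E_i$. Using $\mathbb E(T-2M)^+\le1$, we obtain
$$\mathbb E\Phi(\bar\Theta)-M\Phi(\theta)=\mathbb Eg(\bar T,a)\le\tfrac14\mathbb Eg(2M,E)\le\tfrac14(g_0+1).$$

Let $L(h)$ be the total weight of the examples on which $h$ errs, and let $\bar L(h)=\mathbb E[L(h)\mid\mathcal I]$. Put $A=\min_hL(h)$ and $\bar A=\min_h\bar L(h)$. Then
$$\mathbb E\bar A-\mathbb EA=\mathbb E\Phi(\Theta)-\mathbb E\Phi(\bar\Theta)\ge\tfrac34Mb_{f,P}(M)-\tfrac14.\tag{3}$$

Let $t=10\sqrt M$ and $\eta=(\mathbb EA+t)/(M-t)$. If $\eta\ge1$, the left side of (3) is at most $2t$. Otherwise run the algorithm with this $\eta$. Let $\hat h$ be its hypothesis, or a fixed concept if it refutes or too few indices are revealed.

By the Efron–Stein inequality, $A$ and $\bar A$ have variance at most $2M$. The variance of $T$ is $M$. Since $\hat h$ is determined by $\mathcal I$, the variable $L(\hat h)-\bar L(\hat h)$ is centered, with variance at most $2M$. So with probability at least $0.93$, all four variables are within $t$ of their means, and then $A/T\le\eta$. With positive probability the algorithm also succeeds on revealed examples, and
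$$\mathbb E\bar A-2t\le L(\hat h)\le(\eta+\varepsilon)(M+t)\le\mathbb EA+\varepsilon M+4t.$$
In both cases, (3) gives $b_{f,P}(M)\le2\varepsilon$. □

**Corollary 2.** If $\mathcal F$ is non-degenerate and $\varepsilon\le\varepsilon'$, then
$$s(\varepsilon,\varepsilon',\delta)=\Theta\big(d/\varepsilon+r(\varepsilon)+\varepsilon^{-2}\ln(1/\delta)\big).$$

## 4 Examples Required for Refutation

An algorithm that only decides whether to refute might correct the bias of $\widehat{opt}_m$, and so use far fewer examples. We show that the saving is always subpolynomial. In this section we write $\varepsilon$ for the refutation accuracy. A *test* is an algorithm that, given any $\eta$, distinguishes $opt\le\eta$ from $opt\ge\eta+\varepsilon$ with probability at least $2/3$.

**Theorem 3.** If a class has a test using $s$ examples, then
$$r(C\varepsilon)\le(s+\varepsilon^{-2})\exp\big(C\ln^{2/3}(d/\varepsilon)\big).$$

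We may assume $s\le d/\varepsilon^2$, since $r(\varepsilon)=O(d/\varepsilon^2)$. Put
$$\ell=\ln(d/\varepsilon),\qquad L=\lceil\ell^{1/3}\rceil,\qquad k=\lceil C\ell(s+\varepsilon^{-2})\rceil,\qquad\rho=e^{-C_1L^2},$$
with large constants $C$ and $C_1$. The letter $K$ denotes factors $e^{O(L^2)}$, which may change from line to line.

Fix the target $f$, and define $\phi(w)=\min_{h\in\mathcal F}\sum_{x\in h\triangle f}w_x$ for $w\in\mathbb R^X$. This function is concave, positively homogeneous, and 1-Lipschitz for $\|\cdot\|_1$. The test yields a randomized statistic $\mathcal T$ with values in $[0,5]$ such that
$$|\mathbb E\,\mathcal T(\mathrm{Po}(kw))-\phi(w)|=O(\varepsilon)\qquad\text{if }w\ge0\text{ and }\tfrac14\le\|w\|_1\le4.\tag{4}$$
Indeed, order the sample randomly and form $O(\ell)$ batches of size $s$. For each threshold $0,\varepsilon,2\varepsilon,\dots$ below 1, take the majority answer over these batches. The least accepted threshold, or 1 if there is none, is within $\varepsilon$ of $\phi(w)/\|w\|_1$ with probability $1-O(\varepsilon)$. Multiply it by $\min\{5,\|\mathrm{Po}(kw)\|_1/k\}$.

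The central lemma says that (4) forces small Gaussian perturbations to have small bias.

**Lemma 6.** Let $w\ge0$ with $1/2\le\|w\|_1\le2$, and let $e^{-4\ell}\le a\le\rho/k$. Let $x_1,\dots,x_N\in X$, not necessarily distinct, satisfy $a\sum_j\mathbf e_{x_j}\le w$. Put $w(z)=w-a\sum_jz_j\mathbf e_{x_j}$. For some $\tau_0=\ell^{-O(1)}$ depending only on $\ell$, and a standard Gaussian $G\in\mathbb R^N$,
$$\phi(w)-\mathbb E\phi(w(\tau_0G))\le K\varepsilon.$$

The proof builds a perturbation that correlates with the high-degree part of the optimal concept, in a way that no test can see. By (4), that part must be small. We can then confine the optimal concept to smaller and smaller Hamming balls at little cost.

**Proof.** Put $\Delta=\varepsilon/a\ge1$, and note that $N\le e^{5\ell}$. We can write
$$\Psi(z):=\frac{\phi(w)-\phi(w(z))}a=\max_{h\in\mathcal H}\,[\langle z,h\rangle-c(h)],$$
where $\mathcal H\subseteq\{0,1\}^N$ is the set of error patterns on $x_1,\dots,x_N$, and $\min c=0$. Let $B(\tau)=\max\{\Delta,\mathbb E\Psi(\tau G)\}$. We prove that, for a large constant $C_2$,
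$$B(\tau)\le K\sqrt{\Delta B(2\tau)}\qquad\text{if }\ell^{-C_2-2}\le\tau\le\ell^{-C_2}.\tag{5}$$
Since $B(\tau)/\Delta\le e^{5\ell}$ for $\tau\le1$, applying (5) $\lceil\log_2\ell\rceil$ times proves the lemma.

Fix such a $\tau$. Writing $|\cdot|$ for the $\ell_1$ norm, define
$$\psi(\lambda)=\max_{h_0\in\mathcal H}\mathbb E\max_{h\in\mathcal H}\,[\tau\langle G,h\rangle-c(h)-\lambda|h-h_0|].$$
If $\lambda\le1/N$, then $\psi(\lambda)\ge\mathbb E\Psi(\tau G)-1$. Also $\psi(1/4)\le\sum_j\mathbb E(\tau|G_j|-1/4)^+\le1$. So (5) follows by at most $O(\ell)$ doublings from
$$\psi(2\lambda)\ge\psi(\lambda)-K\sqrt{\Delta B(2\tau)}\qquad\text{if }0<\lambda\le\tfrac14\text{ and }\psi(\lambda)\ge0.\tag{6}$$

To prove (6), fix $h_0$ attaining $\psi(\lambda)$. On 0/1 vectors the penalty is affine, so
$$\Psi_\lambda(z):=\max_h\,[\langle z,h\rangle-c(h)-\lambda|h-h_0|]=\Psi(z+\lambda(2h_0-\mathbf 1))-\lambda|h_0|.$$
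Let $H(y)$ be the first maximizer in $\Psi_\lambda(\tau y)$, and put $v=\mathbb E|H(G)-h_0|$.

Let $q=32L$, $p=q^2/2$, $\alpha=\pi/(2q)$ and $\chi=1-\cos\alpha<1/p$. Let $\gamma$ be the law of independent standard Gaussian blocks $\omega=(\omega_0,\dots,\omega_p)$, each in $\mathbb R^N$. Put
$$\bar\omega=\sqrt{1-p\chi}\;\omega_0+\sqrt\chi\,(\omega_1+\dots+\omega_p).$$

*Step 1: cubes.* We use the cube construction of Host and Kra [HK05], with an entropy estimate as in [Sze14].

Start with any law $\mathbb Q$ of $\omega$. For $i=1,\dots,p$ in turn, draw a second copy of $\omega_i$, conditionally independent of the first given all other variables present. Choosing one copy of each block gives points $\omega^\sigma$, $\sigma\in\{0,1\}^p$. By induction, each has law $\mathbb Q$. By the chain rule, each step at most doubles the relative entropy from independent Gaussians. So the cube has relative entropy at most $2^p\mathrm{KL}(\mathbb Q\|\gamma)$.

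Put $F(\sigma)=H(\bar\omega^\sigma)$, and let $F^{>L}$ be its part of Fourier degree above $L$. For an independent uniform $\sigma$, define
$$u_{\mathbb Q}(\omega)=\mathbb E[F^{>L}(\sigma)\mid\omega^\sigma=\omega],\qquad R_{\mathbb Q}=\mathbb E\|F^{>L}(\sigma)\|_2^2.$$
Orthogonality and the Cauchy–Schwarz inequality give
$$\|u_{\mathbb Q}\|_\infty\le2^{p/2},\qquad\mathbb E_{\mathbb Q}\|u_{\mathbb Q}\|_2^2\le R_{\mathbb Q}=\mathbb E_{\mathbb Q}\langle u_{\mathbb Q},H(\bar\omega)\rangle.\tag{7}$$
For $S\subseteq\{1,\dots,p\}$, any function of $(\omega_0,\omega^\sigma_S)$ has degree at most $|S|$ in $\sigma$. Hence
$$\mathbb E_{\mathbb Q}[u_{\mathbb Q}\mid\omega_0,\omega_S]=0\qquad\text{if }|S|\le L.\tag{8}$$

*Step 2: hidden signs.* Draw $\omega\sim\gamma$, and let $\mu=2^{-p}\lambda$. For $t=1,\dots,N$, draw an independent uniform index $J_t\in\{1,\dots,N\}$, and then a sign $\xi_t$ with conditional mean $\mu\,u_{\mathbb Q_t}(\omega)_{J_t}$. Here $\mathbb Q_t$ is the law of $\omega$ given the earlier indices and signs. Put
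$$U=(J_t,\xi_t)_{t\le N},\qquad\Xi=\sum_t\xi_t\mathbf e_{J_t},\qquad R=\frac1N\sum_t\mathbb ER_{\mathbb Q_t}.$$
A sign with mean $y$ has relative entropy at most $y^2$ from a uniform sign. So (7) gives
$$\mathbb E\langle\Xi,H(\bar\omega)\rangle=\mu R,\qquad I(U;\omega)\le\mu^2R\le N,\tag{9}$$
where $I$ denotes mutual information. By (8), $U$ is uniform and is independent of $(\omega_0,\omega_S)$ whenever $|S|\le L$.

*Step 3: the test cannot see the dependence.* We compare this experiment with a second one, with expectation $\mathbb E'$, in which $U$ and $\omega$ are independent.

Consider the view consisting of $U$, $\omega_0$, and a random set of the other entries of $\omega$, each revealed independently with probability $\rho$. The entries of $\omega$ are independent, so $I(U;\omega_0,\omega_A)$ is supermodular in the set $A$ of entries. By the chain rule, its mean can only increase if a block is instead revealed entirely with probability $\rho$, and hidden otherwise (compare [PW17]). Do this for every block. The information vanishes unless more than $L$ blocks are revealed. Thus the relative entropy between the two views is at most $(p\rho)^{L+1}N\le\varepsilon^2$, for large $C_1$. Their total variation distance is at most $\varepsilon$.

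Call an outcome *regular* if all entries of $\omega$ have absolute value at most $C\ell$, and no index occurs more than $C\ell$ times. For a suitable $C$, irregular outcomes have probability at most $e^{-20\ell}$ in both experiments. By Cauchy–Schwarz, they contribute $O(1)$ to the expectations of $\Psi_\lambda$ and $\mathcal T/a$ below. Put
$$\zeta=\frac\tau{2C\ell}\sqrt{\Delta/B(2\tau)},\qquad z=\lambda(2h_0-\mathbf 1)+\tau\bar\omega+\zeta\Xi.$$
On regular outcomes $\|z\|_\infty\le1/2$, since $C_2$ is large. So (4) applies to $w(z)$.

Moreover, on regular outcomes $kw(z)$ is the sum of a nonnegative vector determined by $(U,\omega_0)$ and of the terms
$$ka\tau\sqrt\chi\,(C\ell-\omega_{ij})\,\mathbf e_{x_j}\qquad(1\le i\le p,\ 1\le j\le N).$$
Each coefficient lies in $[0,\rho]$. Its Poisson count can be generated by thinning a $\mathrm{Poisson}(\rho)$ count, reading $\omega_{ij}$ only if that count is nonzero. Hence $\mathrm{Po}(kw(z))$ can be simulated from the view, and (4) gives
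$$\mathbb E\Psi_\lambda(\tau\bar\omega+\zeta\Xi)\le\mathbb E'\Psi_\lambda(\tau\bar\omega+\zeta\Xi)+O(\Delta).$$

By (9), the left side is at least $\psi(\lambda)+\zeta\mu R$. On the right, a uniform sign is dominated in convex order by a centered Gaussian of variance $\pi/2$. So the right side is at most $\mathbb E\Psi_\lambda(\tau'G)+O(\Delta)$, where $\tau'=\tau(1+\Delta/B(2\tau))$.

The function $t\mapsto\mathbb E\Psi_\lambda(tG)$ is convex. It equals $\psi(\lambda)\ge0$ at $\tau$, and is at most $B(2\tau)$ at $2\tau$. Its value at $\tau'$ is therefore at most $\psi(\lambda)+\Delta$. We conclude that $\zeta\mu R=O(\Delta)$, that is,
$$\lambda R\le K\sqrt{\Delta B(2\tau)}.\tag{10}$$

*Step 4: rotation.* We adapt the subadditivity argument of Kindler and O'Donnell [KO12] to pairs that are only approximately Gaussian.

Choose $t$ uniformly, draw $\mathbb Q_t$ and its cube, and choose a uniform oriented edge of the cube. Let $Y,Y'$ be the values of $\bar\omega$ at its ends. Each is standard Gaussian. The values of $F$ are 0/1 vectors, so Parseval's identity gives
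$$\mathbb E|H(Y)-H(Y')|=\frac4p\,\mathbb E\sum_S|S|\,\|\hat F(S)\|_2^2\le\frac{4Lv}p+4R.\tag{11}$$

Define $Z$ by $Y'=Y\cos\alpha+Z\sin\alpha$. Let $\mathcal L$ be the law of $(Y,Z)$, and let $\mathcal L'$ be the law of its rotation $(Y',-Y\sin\alpha+Z\cos\alpha)$. For a cube of independent Gaussians, both would be standard Gaussian on $\mathbb R^{2N}$. By Step 1, (9) and convexity of relative entropy, both have relative entropy at most $2^p\mu^2R\le\lambda^2R$ from that law.

Talagrand's inequality [Tal96] says that a law with relative entropy $D$ from a standard Gaussian can be coupled with it at $L_2$ distance at most $\sqrt{2D}$. We apply it conditionally on the first component. Each of $\mathcal L,\mathcal L'$ is then coupled with the standard Gaussian so that the first component is unchanged, and the second moves by at most $\lambda\sqrt{2R}$ in $L_2$.

Start with independent standard Gaussians $(Y_0,G)$. Move the second component to obtain the law $\mathcal L$, and rotate. Move it again to pass from $\mathcal L'$ to $\mathcal L$, and rotate again. Continue for $q$ rotations, and call the successive first components $Y_1,\dots,Y_q$. Each pair $(Y_j,Y_{j+1})$ has the law of $(Y,Y')$. Rotations are isometries and $q\alpha=\pi/2$, so
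$$\mathbb E\|Y_q-G\|_2^2\le8q^2\lambda^2R.$$
Write $H_j=H(Y_j)$. By (11) and the triangle inequality, $\mathbb E|H_q-H_0|\le v/4+4qR$.

Since $H_0$ is independent of $G$, it may serve as the center in $\psi(2\lambda)$. Both $G$ and $Y_q$ are centered. Therefore
$$\begin{aligned}\psi(2\lambda)&\ge\mathbb E[\tau\langle G,H_q\rangle-c(H_q)-2\lambda|H_q-H_0|]\\&=\psi(\lambda)+\lambda v+\tau\,\mathbb E\langle G-Y_q,H_q-h_0\rangle-2\lambda\,\mathbb E|H_q-H_0|\\&\ge\psi(\lambda)+\lambda v/2-q\lambda\sqrt{8Rv}-8q\lambda R\\&\ge\psi(\lambda)-12q^2\lambda R.\end{aligned}$$
Together with (10), this proves (6). □

We pass from Gaussian perturbations to sampling. Fix $P$, and put
$$\beta(t)=\phi(P)-\mathbb E\phi(\mathrm{Po}(tP)/t)=\mathbb E\,b_{f,P}(1+\mathrm{Poisson}(t)).$$

**Lemma 7.** For all $t\ge k/\rho$, we have $\beta(t)\le K\varepsilon$.

**Proof.** We have $\beta(t)=O(\sqrt{d/t})$. So it suffices to prove $\beta(t)-\beta(2t)\le K\varepsilon$ for $k/\rho\le t\le d/\varepsilon^2$, and to sum over $O(\ell)$ doublings.

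Let $(x_j)$ be a Poisson sample of intensity $2tP$, with independent uniform signs $\sigma_j$. Reveal independent noisy copies of each $\sigma_j$, each with conditional mean $\vartheta\sigma_j$, where $\vartheta=\tau_0/(31\ell)$. Let $W_j^i\in[0,2]$ be the conditional mean of $1+\sigma_j$ after $i$ copies, and put
$$w^i=\frac1{2t}\sum_jW^i_j\mathbf e_{x_j}.$$
Then $w^0$ has the law of $\mathrm{Po}(2tP)/(2t)$, and $w^\infty$ has the law of $\mathrm{Po}(tP)/t$. After $i=O(\ell/\vartheta^2)$ steps, Hoeffding's inequality gives $\mathbb E\|w^i-w^\infty\|_1\le\varepsilon$. It is thus enough to bound $\mathbb E\phi(w^i)-\mathbb E\phi(w^{i+1})$ by $K\varepsilon$.

Given the past, the increments $W_j^{i+1}-W^i_j$ are independent and centered. By Bayes' rule, they are at most $4\vartheta W^i_j$ in absolute value. The mass $\|w^i\|_1$ has mean 1 and variance at most $1/t\le\varepsilon^2$. So the event $\|w^i\|_1\notin[1/2,2]$ contributes $O(\varepsilon)$. The indices with $W_j^i<\varepsilon$ also contribute $O(\varepsilon)$.

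The other indices form $n\le3\ell$ groups with weights $W^i_j/(2t)\in[a,2a)$, where $e^{-4\ell}\le a\le\rho/k$. Let $D_1,\dots,D_n$ be the increments of $w^i$ due to these groups. By concavity,
$$\phi\Big(w^i+\sum_gD_g\Big)\ge\frac1n\sum_g\phi(w^i+nD_g).$$
Each summand of $nD_g$ has size at most $24\ell\vartheta a$. It is therefore dominated in convex order by a centered Gaussian of standard deviation $\tau_0a$. Lemma 6 finishes the proof. □

It remains to remove the factor $K$ from the accuracy. We use moment matching, as in [VV11, WY19].

**Proof of Theorem 3.** Let $K_1\ge1$ be the factor in Lemma 7, and put $A=2^{L+1}K_1$. Lagrange interpolation at $1,A,2A,\dots,LA$ writes $g(0)=\sum_zc_zg(z)$ for all polynomials $g$ of degree at most $L$. Here $c_1>0$ and $|c_{iA}|=\binom Li/(iA-1)$.

Move the negative terms to the left side and normalize. This gives probability measures $\nu,\nu'$ with the same moments up to order $L$. The measure $\nu$ is supported on $[1,LA]$. The measure $\nu'$ has mass at most $1/K_1$ away from 0, and each of its atoms has mass at least $1/(2LA)$.

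Let $t=2L^2A^2k/\rho$. With independent summands, define
$$W_\nu=\nu(0)P+\sum_{z>0}\frac zt\,\mathrm{Po}\Big(\frac{t\nu(z)}zP\Big),$$
and define $W_{\nu'}$ in the same way. For $z\ge1$, the summand is a rescaled thinning of $\mathrm{Po}(t\nu(z)P)/t$. So Jensen's inequality gives $\beta(t)\le\phi(P)-\mathbb E\phi(W_\nu)$. On the other hand, concavity and Lemma 7 give
$$\phi(P)-\mathbb E\phi(W_{\nu'})\le\sum_{z>0}\nu'(z)\,\beta(t\nu'(z)/z)\le\varepsilon.$$

The sample $\mathrm{Po}(kW_\nu)$ is a compound Poisson process. Clusters of $j\ge1$ copies of a point drawn from $P$ arrive at rate
$$k\int\frac{y^{j-1}e^{-y}}{j!}\,d\nu(z),\qquad y=kz/t\le\rho/2.$$
Expand in powers of $y$. The terms of degree at most $L$ agree for $\nu$ and $\nu'$. Hence the rates differ in total by at most $k\sum_{n>L}\rho^n/n!\le\varepsilon$, for large $C_1$. This also bounds the total variation distance between the two samples.

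Both random masses $\|W_\nu\|_1$ and $\|W_{\nu'}\|_1$ have mean 1 and variance at most $LA/t\le\varepsilon^2$. So (4) gives $|\mathbb E\phi(W_\nu)-\mathbb E\phi(W_{\nu'})|=O(\varepsilon)$, and thus $\beta(t)=O(\varepsilon)$.

By monotonicity and Markov's inequality, $b_{f,P}(\lceil2t\rceil+1)\le2\beta(t)=O(\varepsilon)$. This holds for all $f$ and $P$, and $t\le K(s+\varepsilon^{-2})$. □

Lemma 5 and Theorems 2 and 3 give the following counterpart of Theorem 1.

**Corollary 3.** For every non-degenerate class and all $\varepsilon,\varepsilon',\delta\le1/100$,
$$s(\varepsilon,\varepsilon',\delta)=\Omega\left(\frac d\varepsilon+r(\varepsilon)+\frac{r(C\varepsilon')}{\exp(C\ln^{2/3}(d/\varepsilon'))}+\frac{\ln(1/\delta)}{\kappa^2}\right).$$

## 5 Conclusion

We have bounded the sample complexity of strongly refutably PAC learning by the VC dimension and the optimism of the class. For each non-degenerate class, the bound has the exact order when $\varepsilon\le\varepsilon'$. When $\varepsilon'<\varepsilon$, a gap remains: a subpolynomial factor in the sample size, and an absolute constant in $\varepsilon'$.

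We do not know whether the subpolynomial factor can be made polylogarithmic. Running time is not treated here.
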